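\documentclass[twoside,a4paper,11pt]{article}
\usepackage[top=4cm,bottom=4cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ch}{Ch}

\begin{document}
\title{On the stability of Langevin dynamics with projected noise:\\ a sharp threshold at $\sqrt3$}
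\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Langevin dynamics whose noise has strength $1$ across the orbits of a compact group of isometries and strength $\beta$ along them. Menon, Stromme and Vacher showed that this anisotropy adds a multiple of the log orbit volume to the loss. The added term is singular and non-convex, and we ask whether it can make a convex problem hard to sample. There is a sharp threshold. If $\beta\leqslant\sqrt3$, then for every group and every strongly convex invariant loss, invariant laws contract in Wasserstein distance at the rate guaranteed for isotropic noise. Convexity modulo the symmetries of the loss is enough. For each $\beta>\sqrt3$ there are losses in this last class with relaxation time exponential in the dimension, and for $\beta\geqslant1.8$ they can be taken smooth, strongly convex and well conditioned. We also identify the exact contraction threshold of each group, and compute it for matrix factorizations and deep linear networks.
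\end{abstract}

\section{Introduction}

When a model has continuous symmetries, the noise used to train it need not treat all directions alike. Stochastic gradients have no component along the orbits of the symmetry group, while injected noise may have a component of any size. Menon, Stromme and Vacher~\cite{MSV} proposed a diffusion model that isolates this effect. Let $G\subset O(d)$ be a compact group preserving a loss $f$, let $Q_x$ project onto the tangent space of the orbit $\Orb_x$, and put $P_x=I-Q_x$. With constant noise strengths, and after rescaling the normal strength to one, their model is
\begin{equation}\label{eq:sde}
dX_t=-\nabla f(X_t)\,dt+\sqrt2\,(P_{X_t}+\beta Q_{X_t})\,dB_t .
\end{equation}
They prove, with the anisotropy cut off near the singular orbits and at infinity, that invariant laws evolve as they would under isotropic noise with an extra drift. For~\eqref{eq:sde} this amounts to replacing $f$ by
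\begin{equation}\label{eq:eff}
f_\beta(x)=f(x)+(1-\beta^2)\log\vol\Orb_x .
\end{equation}

\paragraph*{Convexity and the orbit volume.}
An explicit regularizer is usually chosen to be convex, so that it does not make an easy problem harder. The regularizer in~\eqref{eq:eff} is far from convex. If $f$ is smooth and the orbits have positive dimension, then $\nabla^2f_\beta$ is unbounded below for every $\beta\neq1$ (see Section~\ref{subsec:volume}). This raises the question studied here: \emph{if the loss is strongly convex, for which $\beta$ is the dynamics~\eqref{eq:sde} still stable and rapidly mixing?}

\paragraph*{Main contribution.}
We show that the answer, uniformly over all groups and dimensions, is $\beta^2\leqslant3$. In this range, Theorem~\ref{thm:main} gives
$$
W_2(\rho_t,\rho_t')\leqslant e^{-\kappa t}\,W_2(\rho_0,\rho_0')
$$
for invariant initial laws, whenever $f$ is $\kappa$-convex, or merely $\kappa$-convex modulo its symmetries. Theorem~\ref{thm:slow} shows that for every $\beta^2>3$ the same hypotheses allow an exponentially small spectral gap. For $\beta^2\geqslant29/9$ this happens even with $I\preceq\nabla^2f\preceq\Lambda I$ on all of $\R^d$, where $\Lambda$ does not depend on the dimension.

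Theorem~\ref{thm:critical} gives the exact contraction threshold of an individual group. It equals $3$ for deep linear networks, and for every representation whose non-trivial part is large compared with the group. For the factorization $XX^\top$ with $X\in\R^{r\times n}$ and $n\geqslant r\geqslant2$, it equals $3(r-1)/(3r-1-2n)_+$. A width of about $3r/2$ therefore restores contraction at every noise ratio.

\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} sets up the geometry and defines the dynamics. Section~\ref{sec:main} states the results and works through examples. Section~\ref{sec:overview} explains the argument and proves the identity on which it rests. The remaining proofs are in the appendices.

\paragraph*{Related work.}
The link between orbit volume, mean curvature and Brownian motion goes back to Carne~\cite{Carne}; see also~\cite{Pacini}. Anisotropic noise of the form~\eqref{eq:sde} was used in~\cite{HIM} to construct Dyson Brownian motion. The paper~\cite{MSV} treats general groups, but does not study rates of convergence. Mixing bounds for isotropic noise in the presence of a free group action appear in~\cite{Capel}.

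In geometric terms, we study lower Ricci bounds for the orbit space weighted by $(\vol\Orb)^{\beta^2}$. Two exponents are well understood. For $\beta=1$ the weighted measure is the image of Lebesgue measure. That case is due to Lott~\cite{Lott}, Lott and Villani~\cite{LV}, and Galaz-Garc\'ia, Kell, Mondino and Sosa~\cite{GKMS}; see also~\cite{GR}. For $\beta=0$ the space is non-negatively curved by O'Neill's formula~\cite{ONeill}, and Petrunin's theorem~\cite{Petrunin} applies. Interpolating between these results gives the curvature bound for $0\leqslant\beta\leqslant1$. For the eigenvalues of symmetric matrices, all $\beta$ are covered by the log-concavity of $\beta$-ensembles on a Weyl chamber~\cite{CL}. On the smooth part of the quotient, our curvature expression is an affine combination of those of O'Neill and Lott. To our knowledge, the range $1<\beta^2\leqslant3$ for general groups, the slowdown beyond it, and the individual thresholds are new.

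We use McCann's method of displacement convexity~\cite{McCann}, and the theory of~\cite{AGS,AGMR} to pass to the dynamics. The converse in Theorem~\ref{thm:critical} is an instance of the principle that contraction detects curvature~\cite{vRS}.

A parallel threshold was found recently in convex geometry. For origin-symmetric convex bodies, the Brunn--Minkowski inequality for $|x|^p\,dx$ holds at $p=2$, by an inequality of Hadwiger, and fails for $p>2$~\cite{LWZ}. It also holds for the weights $(x^\top Ax)^{p/2}$ with $A\succeq0$ and $0<p\leqslant2$~\cite{ADM}. Orbit volumes of circle actions are square roots of quadratic forms, so these results overlap with Corollary~\ref{cor:BM} when $G$ is a circle. That corollary allows any compact group and non-convex sets.

\paragraph*{Notation.}
Throughout, $b:=\beta^2$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $W_2$ for the quadratic Wasserstein distance on $\R^d$, and $\KL$ for relative entropy. Absolutely continuous laws are identified with their Lebesgue densities.

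\section{Preliminaries}\label{sec:prelim}

We use the slice theorem and the principal orbit theorem freely; see~\cite{BCO}. For optimal transport we refer to~\cite{Villani03,Villani09}. The two propositions of this section are proved in Appendix~\ref{app:prelim}.

\subsection{Symmetry assumption and convexity modulo a group}

The loss may have more symmetries than those used to project the noise.

\begin{assumption}\label{assum}
$G\subset K\subset O(d)$ are closed subgroups, $G$ is normal in $K$, and $\dim G>0$. The loss $f\colon\R^d\to\R$ is locally Lipschitz and $K$-invariant.
\end{assumption}

The basic case is $K=G$. The symbols $\Orb_x$, $P_x$ and $Q_x$ always refer to $G$. Since $K$ permutes the orbits of $G$ isometrically, it preserves their volumes and is a symmetry of~\eqref{eq:sde}.

Call a pair $(x,y)$ \emph{aligned} if $|x-y|=\min_{h\in K}|hx-y|$. We say that $f$ is \emph{$\kappa$-convex modulo $K$} if
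\begin{equation}\label{eq:convex}
f((1-s)x+sy)\leqslant(1-s)f(x)+sf(y)-\tfrac\kappa2s(1-s)|x-y|^2
\end{equation}
for all aligned pairs and all $s\in[0,1]$. This is geodesic convexity on $\R^d/K$. Every invariant $\kappa$-convex function has this property. So does every $\kappa$-convex function of the amplitudes $|z_1|,\dots,|z_n|$ on $\C^n$, with $K=U(1)^n$. Indeed, corresponding coordinates of an aligned pair lie on a common ray, so the amplitudes map the segment between them affinely and isometrically into $\R^n$.

\subsection{Orbit volume and its second variation}\label{subsec:volume}

Let $\g$ be the Lie algebra of $G$, so that $T_x\Orb_x=\g x$, and let $m\geqslant1$ be the largest orbit dimension. Let $\R^d_\reg$ be the union of the orbits of dimension $m$, and $\R^d_\pr\subset\R^d_\reg$ the union of the principal orbits. Both sets are open and have full measure. We call $v$ \emph{normal at $x$} if $Q_xv=0$. Since $\g$ consists of skew matrices, $v$ is then normal at every point of the line $x+\R v$.

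Let $x$ be regular and $v$ normal at $x$. The identity component of the stabilizer $G_x$ fixes every normal vector, so $Ax\mapsto Av$ is a well-defined linear map on $T_x\Orb_x$. We split it into its tangent and normal parts:
\begin{equation}\label{eq:SN}
S_{x,v}(Ax):=Q_xAv,\qquad N_{x,v}(Ax):=P_xAv\qquad(A\in\g).
\end{equation}
The map $S_{x,v}$ is symmetric, because $\langle Av,Bx\rangle-\langle Bv,Ax\rangle=\langle v,[B,A]x\rangle=0$. Up to sign it is the shape operator of the orbit. The map $N_{x,v}$ is O'Neill's tensor, which measures the failure of the normal spaces to be integrable.

\begin{prop}[Volume along a normal line]\label{prop:volume}
The function $\vol\Orb_x$ on $\R^d_\pr$ extends to a smooth positive function $\omega$ on $\R^d_\reg$, homogeneous of degree $m$. We have $\omega(x)\leqslant C|x|^m$, and $1/\omega$ is locally integrable on $\R^d$. If $x$ is regular and $v$ is normal at $x$, then
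\begin{equation}\label{eq:volume}
\omega(x+sv)=\omega(x)\det\big((I+sS_{x,v})^2+s^2N_{x,v}^\top N_{x,v}\big)^{1/2}
\end{equation}
on the interval around $s=0$ where the determinant is positive. In particular,
\begin{equation}\label{eq:variation}
\langle\nabla\log\omega(x),v\rangle=\tr S_{x,v},\qquad
\nabla^2\log\omega(x)[v,v]=|N_{x,v}|^2-|S_{x,v}|^2 .
\end{equation}
\end{prop}

The first identity in~\eqref{eq:variation} is the classical fact that the orbit has mean curvature $H=-\nabla\log\omega$. On an exceptional orbit, $\omega$ is an integer multiple of the volume.

If $u$ is smooth and $G$-invariant, differentiating $\nabla u(e^{sA}x)=e^{sA}\nabla u(x)$ gives
\begin{equation}\label{eq:hess}
\nabla^2u(x)Ax=A\nabla u(x),\qquad\text{hence}\qquad
\tr(Q\nabla^2u)=\langle\nabla\log\omega,\nabla u\rangle .
\end{equation}
Thus $\tr(Q\nabla^2\log\omega)=|\nabla\log\omega|^2\geqslant m^2/|x|^2$, whereas the radial second derivative of $\log\omega$ is $-m/|x|^2$. The Hessian of the regularizer is therefore unbounded in both directions.

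\subsection{The dynamics at singular orbits}

The generator of~\eqref{eq:sde} and its candidate equilibrium are
$$
Lu=\tr\big((P+bQ)\nabla^2u\big)-\langle\nabla f,\nabla u\rangle,\qquad
\mu\propto\omega^{b-1}e^{-f}\,dx .
$$
By~\eqref{eq:hess}, $Lu=\Delta u-\langle\nabla f_\beta,\nabla u\rangle$ for invariant $u$, as observed in~\cite{MSV}. We always assume that $\mu$ has finite mass, and normalize it to be a probability measure. If $f$ is $\kappa$-convex modulo $K$ with $\kappa>0$, then $\mu$ has all moments. Indeed, every pair $(0,x)$ is aligned, so~\eqref{eq:convex} gives $f(x)\geqslant\frac\kappa2|x|^2-C(1+|x|)$.

The coefficients of $L$ are discontinuous at singular orbits. We define the evolution there through the form
$$
\En(u)=\int\big(|P\nabla u|^2+b|Q\nabla u|^2\big)\,d\mu,\qquad u\text{ bounded and Lipschitz}.
$$

\begin{prop}[Definition of the dynamics]\label{prop:dynamics}
The form $\En$ is closable in $L^2(\mu)$. Let $e^{tL}$ be the Markov semigroup of its closure, and for a law $\rho_0=w\mu$ put $\rho_t=(e^{tL}w)\mu$.
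\begin{enumerate}
\item[(i)] Every $G$-invariant $u\in C_c^\infty(\R^d)$ lies in the domain of the generator, which acts on it by $L$. If $\rho_0$ is $G$-invariant, then $\rho_t$ solves the weak Fokker--Planck equation of~\eqref{eq:sde} on all of $\R^d$.
\item[(ii)] Suppose $\beta\geqslant1$, and $f$ is smooth outside a real algebraic set of codimension at least two. Then~\eqref{eq:sde} has a unique strong solution with $X_0\sim\rho_0$. It never meets a singular orbit, and $X_t\sim\rho_t$.
\end{enumerate}
\end{prop}

Near the threshold, then, $\rho_t$ is the law of the strong solution. For $\beta<1$ the process may reach singular orbits, and our results concern the reversible evolution just defined.

\section{Main result}\label{sec:main}

\subsection{The threshold $\beta^2=3$}

Write $\gap$ for the infimum of $\En(u)/\Var_\mu(u)$ over non-constant, bounded, Lipschitz, $K$-invariant functions $u$.

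\begin{theorem}[Main result]\label{thm:main}
Suppose Assumption~\ref{assum} holds, $f$ is $\kappa$-convex modulo $K$ for some $\kappa>0$, and $0\leqslant\beta^2\leqslant3$. Let $\rho_0,\rho_0'$ be absolutely continuous $K$-invariant laws with finite second moments. Then for all $t\geqslant0$,
\begin{equation}\label{eq:contraction}
W_2(\rho_t,\rho_t')\leqslant e^{-\kappa t}\,W_2(\rho_0,\rho_0').
\end{equation}
Moreover, $\KL(\rho_t\,|\,\mu)\leqslant e^{-2\kappa t}\KL(\rho_0\,|\,\mu)$ and $\gap\geqslant\kappa$.
\end{theorem}

None of these constants depends on the group, the dimension or $\beta$. The next theorem shows that beyond $\beta^2=3$ not even a polynomial bound survives.

Let $\mathbb F$ be $\C$ or the quaternions $\HH$. Write a point of $\R^d=(\mathbb F^2)^n\times\R$ as $(z^1,\dots,z^n,\xi)$, with $z^i=(z^i_1,z^i_2)$. Let $G$ multiply each block $z^i$ on the left by its own unit scalar. Thus $G=U(1)^n$ or $G=Sp(1)^n$.

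\begin{theorem}[Exponential slowdown]\label{thm:slow}
In each of the following cases there are constants $c,\Lambda>0$, depending only on $\beta$, such that for all large $n$ some loss of the stated kind has $\gap\leqslant e^{-cn}$.
\begin{enumerate}
\item[(i)] $\beta^2>3$, $\mathbb F=\C$ and $K=U(1)^{2n}$. The loss is a quadratic polynomial in the variables $|z^i_j|$ and $\xi$, with Hessian between $I$ and $\Lambda I$ in these variables. In particular it is $1$-convex modulo $K$.
\item[(ii)] $\beta^2\geqslant29/9$, $\mathbb F=\HH$ and $K=G$. The loss is smooth and invariant, with $I\preceq\nabla^2f\preceq\Lambda I$ on $\R^d$.
\end{enumerate}
In both cases there is a $K$-invariant law $\rho_0\leqslant2\mu$ such that $\|\rho_t-\mu\|_{\rm TV}\geqslant1/4$ for all $t\leqslant e^{cn}$.
\end{theorem}

Part (i) shows that the range of $\beta$ in Theorem~\ref{thm:main} is optimal. For smooth strongly convex losses, part (ii) places the onset of exponentially slow mixing between $\beta=\sqrt3\approx1.732$ and $\beta=\sqrt{29}/3\approx1.795$.

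\subsection{The threshold of a given group, and examples}

A particular group may tolerate more noise along its orbits. Define
\begin{equation}\label{eq:bstar}
b_*(G):=\sup\big\{b\geqslant0:\ b|S_{x,v}|^2+(3-b)|N_{x,v}|^2\geqslant0\ \text{ for all regular $x$ and normal $v$}\big\}.
\end{equation}
The set on the right is a closed interval containing $[0,3]$, so $b_*(G)\in[3,\infty]$.

\begin{theorem}[Exact threshold]\label{thm:critical}
Theorem~\ref{thm:main} remains true for all $\beta^2\leqslant b_*(G)$. Conversely, let $\beta^2>b_*(G)$ and $K=G$. Then for every smooth invariant $f$ with $\mu$ finite, and every $\kappa\in\R$, inequality~\eqref{eq:contraction} fails for some $t>0$ and some pair of smooth, compactly supported invariant densities.
\end{theorem}

The converse applies even to the weight decay loss $f(x)=|x|^2/2$, and even to negative rates $\kappa$. The two extreme values of $b_*$ are often easy to recognize. Recall that an action is \emph{polar} if some linear subspace meets every orbit, and always does so orthogonally.

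\begin{prop}\label{prop:criteria}
If the action is polar, then $b_*(G)=\infty$. On the other hand, $b_*(G)=3$ in each of the following cases.
\begin{enumerate}
\item[(i)] There is an invariant orthogonal splitting $\R^d=V_1\oplus V_2$ such that $V_1$ meets $\R^d_\reg$ and $\g V_2\neq0$.
\item[(ii)] The subspace annihilated by $\g$ has codimension greater than $m(m+3)/2$.
\end{enumerate}
\end{prop}

Since $m\leqslant\dim G$, part (ii) shows that $3$ is the typical value. We now turn to the examples of~\cite{MSV}, with proofs in Appendix~\ref{app:examples}.

\begin{example}[Radial and spectral symmetries]
The action of $SO(d)$ on $\R^d$ is polar, as is conjugation of symmetric matrices. In both cases $b_*=\infty$, in agreement with~\cite{CL}. The threshold is invisible in these two examples.
\end{example}

\begin{example}[Bures--Wasserstein case]\label{ex:BW}
Let $O(n)$ act by right multiplication on $X\in\R^{r\times n}$, where $r,n\geqslant2$. The invariant losses are the functions of $XX^\top$, and
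\begin{equation}\label{eq:BW}
b_*=\begin{cases}
3,& n\leqslant r,\\[2pt]
\dfrac{3(r-1)}{3r-1-2n},& r\leqslant n<\dfrac{3r-1}2,\\[8pt]
\infty,& n\geqslant\dfrac{3r-1}2 .
\end{cases}
\end{equation}
Once $n\geqslant r$, additional columns do not enlarge the set of representable matrices. They do still raise the threshold. These actions are not polar, so $b_*=\infty$ does not characterize polarity.
\end{example}

\begin{example}[Deep linear networks]\label{ex:DLN}
Consider a product $X_\ell\cdots X_1$ of $r\times r$ matrices, with $r,\ell\geqslant2$. Let $O(r)^{\ell-1}$ act by $X_i\mapsto g_iX_ig_{i-1}^\top$, where $g_0=g_\ell=I$. Then $b_*=3$ at every depth and width.
\end{example}

\subsection{A Brunn--Minkowski inequality for powers of the orbit volume}

The proof also gives an inequality with no dynamics in it.

\begin{corollary}\label{cor:BM}
Let $-1\leqslant p\leqslant2$, $\nu=\omega^p\,dx$ and $d_p=d+pm$. For $G$-invariant compact sets $E_0,E_1$ of positive measure and $s\in[0,1]$,
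$$
\nu\big((1-s)E_0+sE_1\big)^{1/d_p}\geqslant(1-s)\,\nu(E_0)^{1/d_p}+s\,\nu(E_1)^{1/d_p}.
$$
\end{corollary}

Centered balls give equality, since $\nu$ is homogeneous of degree $d_p$.

\section{Proof overview: transporting invariant laws}\label{sec:overview}

\subsection{Equivariance of the optimal map and proof approach}

Up to a constant, $\KL(\sigma\,|\,\mu)$ is the sum of three terms:
$$
\int\sigma\log\sigma\,dx-(b-1)\int\log\omega\,d\sigma+\int f\,d\sigma .
$$
We want this functional to be convex along Wasserstein geodesics of invariant laws. The middle term can be concave, so the first must compensate for it.

For general laws this is impossible, because a translation moves mass without changing its entropy. Invariance rules out that motion. If an equivariant map displaces $x$ by $v$, it must displace $gx$ by $gv$. The derivative of the displacement along the orbit is therefore exactly the map $Ax\mapsto Av$ of~\eqref{eq:SN}. For an optimal map this derivative is a symmetric matrix, so the off-diagonal block $N_{x,v}$ occurs in it twice. The entropy gains $2|N_{x,v}|^2$ in its second derivative, while by~\eqref{eq:variation} the regularizer loses $(b-1)|N_{x,v}|^2$. The two balance at $b=3$.

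\subsection{The weighted Jacobian}

The following identity makes this count precise.

\begin{lemma}[Weighted Jacobian identity]\label{lem:jacobian}
Let $x$ be regular, let $v$ be normal at $x$, and let $D$ be a symmetric $d\times d$ matrix with $DAx=Av$ for all $A\in\g$. On the interval where $I+sD\succ0$, the point $x_s=x+sv$ is regular, and
$$
j(s):=\log\det(I+sD)+(b-1)\log\omega(x_s)
$$
satisfies
\begin{equation}\label{eq:jacobian}
j'(s)=\tr C_s+b\tr S_s,\qquad
-j''(s)=|C_s|^2+b|S_s|^2+(3-b)|N_s|^2 .
\end{equation}
Here $S_s=S_{x_s,v}$, $N_s=N_{x_s,v}$, and $C_s$ is the compression of $D(I+sD)^{-1}$ to the normal space at $x_s$.
\end{lemma}

\begin{proof}
For $A\in\g$ we have $Ax_s=(I+sD)Ax$. Hence $\g x_s$ has dimension $m$, and $x_s$ is regular. The matrix $D_s=D(I+sD)^{-1}$ is symmetric, and $D_sAx_s=Av$. In the splitting of $\R^d$ into the tangent and normal spaces at $x_s$, it is therefore
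$$
D_s=\begin{pmatrix}S_s&N_s^\top\\ N_s&C_s\end{pmatrix}.
$$
The first two derivatives of $\log\det(I+sD)$ are
$$
\tr D_s=\tr S_s+\tr C_s,\qquad-|D_s|^2=-|S_s|^2-2|N_s|^2-|C_s|^2 .
$$
By~\eqref{eq:variation}, those of $\log\omega(x_s)$ are $\tr S_s$ and $|N_s|^2-|S_s|^2$. Multiplying the latter by $b-1$ and adding gives~\eqref{eq:jacobian}.
\end{proof}

The lemma also handles the singular orbits: almost every transport segment stays regular, so no boundary terms arise.

\subsection{The full argument}

For $b\leqslant b_*(G)$ the function $j$ is concave. Integrating gives convexity of the relative entropy, and contraction then follows from the general theory of heat flows. For the converse we choose a map with $C_0=0$ and move it towards the origin, where $S$ and $N$ blow up and dominate $\nabla^2f$. These steps are carried out in Appendix~\ref{app:contraction}.

Slow mixing requires more than negative curvature at a point. For the circle acting on $\C^2$, the weight $\omega^{b-1}dx$ has density proportional to $r_1r_2(r_1^2+r_2^2)^{(b-1)/2}$ in the amplitudes. On the segment $(r_1,r_2)=(1+y,1-y)$ this is proportional to
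\begin{equation}\label{eq:doublewell}
(1-y^2)(1+y^2)^{(b-1)/2}=1+\tfrac{b-3}2\,y^2+O(y^4).
\end{equation}
For $b>3$ it has a shallow dip at $y=0$. We use a convex penalty to hold $n$ blocks near this segment, at a common value of $y$. The dip is then raised to the power $n$ and becomes a bottleneck. Appendix~\ref{app:slow} gives the construction.

\section{Discussion}

The orbit-volume regularizer is non-convex, but on invariant laws the entropy of the noise compensates for it whenever $\beta\leqslant\sqrt3$. This range includes the fully projected case that motivates the model. Beyond it, the regularizer alone can create metastability.

Two limitations remain. First, for smooth losses that are strongly convex on all of $\R^d$, we have not decided whether the spectral gap can degenerate when $3<\beta^2<29/9$, although contraction already fails there by Theorem~\ref{thm:critical}. Second, like the equivalence theorem of~\cite{MSV}, our convergence bounds concern invariant laws, such as those started from an isotropic Gaussian. They do not address equilibration within an orbit.

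\appendix

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
Let $x$ be regular, and choose $A_1,\dots,A_m\in\g$ so that the vectors $A_ix$ form an orthonormal basis of $T_x\Orb_x$. For $y$ in a small normal ball around $x$, the slice theorem shows that $G_y$ is a subgroup of $G_x$. It has finite index because $\dim\Orb_x$ is maximal. The equivariant covering $gy\mapsto gx$ has constant Jacobian and sends $A_iy$ to $A_ix$. Hence
$$
\vol\Orb_y=[G_x:G_y]\,\vol\Orb_x\,\det\big(\langle A_iy,A_jy\rangle\big)^{1/2}.
$$
The index is the ratio of the numbers of components of the two groups, so it is the same for all principal $y$. This gives the smooth extension, and shows that $\omega(y)=\omega(x)\det(\langle A_iy,A_jy\rangle)^{1/2}$ on the normal ball.

At $y=x+sv$ the Gram matrix is the matrix in~\eqref{eq:volume}. While it is invertible, $x+sv$ is regular and $v$ is normal there. Applying the local formula at $x+sv$ shows that the ratio of the two sides of~\eqref{eq:volume} is locally constant in $s$. This proves~\eqref{eq:volume}, and differentiating twice gives~\eqref{eq:variation}.

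Homogeneity is clear. Fix a principal stabilizer $G_\circ$ and a Riemannian metric on $G/G_\circ$. Every principal orbit is the image of a map $gG_\circ\mapsto gx$ with Lipschitz constant at most $C|x|$. This gives $\omega\leqslant C|x|^m$.

Finally, by the coarea formula, $\int_{|x|\leqslant R}dx/\omega$ is the $(d-m)$-dimensional volume of the image of $\{|x|\leqslant R\}\cap\R^d_\pr$ in $\R^d/G$. Fix a principal point $x_0$. Every orbit meets the subspace $(\g x_0)^\perp$, for instance at a maximizer of $\langle\cdot,x_0\rangle$. The image in question therefore lies in a $1$-Lipschitz image of a $(d-m)$-dimensional ball, and has finite volume.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dynamics}]
\emph{Closability.} Suppose $u_n\to0$ and $(P+\beta Q)\nabla u_n\to F$ in $L^2(\mu)$. On $\R^d_\reg$ the projections are smooth, and the density of $\mu$ is positive and locally Lipschitz. Integrating by parts against smooth vector fields compactly supported there gives $F=0$. So $\En$ is closable. By cutoff, mollification and dominated convergence, $C_c^\infty(\R^d)$ is a core for its closure. Since $\En(1)=0$, the semigroup preserves mass.

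\emph{Part (i).} Let $u\in C_c^\infty(\R^d)$ be $G$-invariant. For small $s$, the map $T_s=\mathrm{id}+s\nabla u$ is a diffeomorphism that equals the identity outside a ball $B$. At a regular point $x$, put $D=\nabla^2u(x)$ and $v=\nabla u(x)$. By~\eqref{eq:hess}, $S=S_{x,v}$ and $N=N_{x,v}$ are blocks of $D$, so they are bounded uniformly in $x$. By~\eqref{eq:volume}, the Jacobian of $T_s$ relative to $\nu=\omega^{b-1}dx$ is
$$
J_s=\det(I+sD)\det\big((I+sS)^2+s^2N^\top N\big)^{(b-1)/2}
=1+s\tr\big((P+bQ)D\big)+O(s^2),
$$
uniformly in $x$. For bounded Lipschitz $w$, differentiate the identity
$$
\int_B\big((we^{-f})\circ T_s\big)\,J_s\,d\nu=\int_Bwe^{-f}\,d\nu
$$
at $s=0$. This gives $\int wLu\,d\mu=-\int\langle\nabla w,\nabla u\rangle\,d\mu$. The right side is $-\En(w,u)$, because $Q\nabla u=0$. This proves the claim about the generator, and consequently
$$
\int u\,d\rho_t=\int u\,d\rho_0+\int_0^t\!\!\int Lu\,d\rho_\tau\,d\tau .
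$$
Both $L$ and the semigroup commute with $G$. If $\rho_0$ is invariant, all three integrals are therefore unchanged when a general test function is replaced by its $G$-average. So the equation holds for every $u\in C_c^\infty(\R^d)$.

\emph{Part (ii).} We first compute $\dv Q=\sum_a(\partial_{e_a}Q)e_a$ at a regular point, in an orthonormal basis of tangent and normal vectors. The tangent vectors contribute the mean curvature $H=-\nabla\log\omega$. A normal vector $v$ contributes nothing, since $Q_{x+sv}v=0$. Hence $\dv(\omega^{b-1}(P+bQ))=0$, and the generator acts as $L$ on $C_c^\infty(\R^d_\reg)$.

The singular set is algebraic, being the set where $A\mapsto Ax$ has rank less than $m$. At a singular point, the identity component of the stabilizer acts non-trivially on the normal space, so its fixed subspace there has codimension at least two. By the slice theorem, each of the finitely many singular orbit types has codimension at least two.

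Let $\Omega$ be obtained from $\R^d_\reg$ by removing the algebraic set in the hypothesis. Its complement is a finite union of submanifolds of codimension at least two, and so has zero $H^1$-capacity. For $b\geqslant1$ the density of $\mu$ is locally bounded on $\R^d$. It follows that $C_c^\infty(\Omega)$ is a core for $\En$.

The generator is thus the Friedrichs extension of the smooth elliptic operator $L$ on $\Omega$. Its semigroup is that of the minimal diffusion, namely the pathwise unique solution of~\eqref{eq:sde} killed on leaving all compact subsets of $\Omega$; see~\cite{FOT}. Since $e^{tL}1=1$, the lifetime is infinite for almost every starting point.
\end{proof}

\section{Proofs of contraction and its converse}\label{app:contraction}

\subsection{Results from optimal transport}

We use two known results.

\begin{theorem}[Brenier, McCann; see~\cite{McCann} and {\cite[Chapters 2, 4, 5]{Villani03}}]\label{thm:brenier}
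Let $\sigma_0,\sigma_1$ be absolutely continuous laws on $\R^d$ with finite second moments. The functional $\int\varphi\,d\sigma_0+\int\varphi^*d\sigma_1$ has a lower semicontinuous convex minimizer. For any such minimizer, $T=\nabla\varphi$ is the optimal map. The laws $\sigma_s=((1-s)\mathrm{id}+sT)_\#\sigma_0$ form a $W_2$-geodesic and are absolutely continuous. At $\sigma_0$-almost every $x$, the map $T$ has a derivative $M(x)$ in the sense of Alexandrov, which is symmetric and positive definite. For each $s\in[0,1]$ and $\sigma_0$-almost every $x$,
$$
\sigma_0(x)=\sigma_s\big((1-s)x+sT(x)\big)\det\big((1-s)I+sM(x)\big).
$$
\end{theorem}

On a metric measure space $(\mathsf X,\mathsf d,\mathfrak m)$, the \emph{Cheeger energy} $\Ch$ is the lower semicontinuous envelope in $L^2(\mathfrak m)$ of $\frac12\int(\operatorname{lip}u)^2d\mathfrak m$. Here $u$ ranges over bounded Lipschitz functions, and $\operatorname{lip}u$ is the pointwise slope.

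\begin{theorem}[{\cite{AGS}, \cite[Theorem 6.1]{AGMR}, \cite[Chapter 30]{Villani09}}]\label{thm:rcd}
Let $(\mathsf X,\mathsf d)$ be complete and separable, let $\mathfrak m$ be a probability measure with full support and finite second moment, and let $\kappa>0$. Suppose $\Ch$ is a quadratic form. Suppose also that any two laws with finite second moment and finite relative entropy are joined by a $W_2$-geodesic satisfying
\begin{equation}\label{eq:CD}
\KL(\sigma_s|\mathfrak m)\leqslant(1-s)\KL(\sigma_0|\mathfrak m)+s\KL(\sigma_1|\mathfrak m)-\tfrac\kappa2s(1-s)W_2^2(\sigma_0,\sigma_1).
\end{equation}
Then the heat flow of $\Ch$, acting on probability densities with finite second moment, contracts $W_2$ by the factor $e^{-\kappa t}$ and relative entropy by the factor $e^{-2\kappa t}$. Moreover, $\kappa\Var_{\mathfrak m}(u)\leqslant2\Ch(u)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main} and the first half of Theorem~\ref{thm:critical}}

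Assume $b\leqslant b_*(G)$. Let $\pi\colon\R^d\to\mathsf X=\R^d/K$ be the quotient map, give $\mathsf X$ the distance between orbits, and put $\mathfrak m=\pi_\#\mu$. Laws on $\mathsf X$ correspond bijectively to $K$-invariant laws on $\R^d$. This correspondence preserves $W_2$ by~\cite[Theorem 3.2]{GKMS}. It also preserves relative entropy, since densities correspond by composition with $\pi$. We verify the two hypotheses of Theorem~\ref{thm:rcd}.

\emph{Step 1: the optimal map.} Let $\sigma_0,\sigma_1$ be $K$-invariant laws as in Theorem~\ref{thm:brenier}. The functional in that theorem is convex in $\varphi$ and invariant under $K$. After averaging over $K$, we may therefore take $\varphi$ invariant.

Fix a regular point $x$ at which $M(x)$ exists and is positive definite. Almost every point for $\sigma_0$ is of this kind. By convexity,
$$
0=\varphi(hx)-\varphi(x)\geqslant\langle T(x),hx-x\rangle\qquad(h\in K).
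$$
Hence $(x,T(x))$ is aligned. Taking $h=e^{\tau A}$ with $A\in\g$ and $\tau\to0^\pm$ shows that $v=T(x)-x$ is normal at $x$. Differentiating $T(e^{\tau A}x)=e^{\tau A}T(x)$ gives $M(x)Ax=AT(x)$.

So Lemma~\ref{lem:jacobian} applies on $[0,1]$ with $D=M(x)-I$. Denote the resulting function by $j_x$. It is concave, by~\eqref{eq:jacobian} and~\eqref{eq:bstar}.

\emph{Step 2: convexity of the entropy.} Let $Z$ be the normalizing constant of $\mu$. By Theorem~\ref{thm:brenier},
$$
\log\frac{d\sigma_s}{d\mu}(x_s)=\log\sigma_0(x)-j_x(s)+f(x_s)+\log Z=:\Psi_s(x).
$$
Concavity of $j_x$ and~\eqref{eq:convex} give
$$
\Psi_s(x)\leqslant(1-s)\Psi_0(x)+s\Psi_1(x)-\tfrac\kappa2s(1-s)|T(x)-x|^2 .
$$
We have $\KL(\sigma_s|\mu)=\int\Psi_s\,d\sigma_0$, and $\Psi_0,\Psi_1$ are integrable when the endpoint entropies are finite. Integrating gives~\eqref{eq:CD}. The laws $\sigma_s$ are $K$-invariant, so they define a geodesic over $\mathsf X$.

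\emph{Step 3: the Cheeger energy.} The map $\pi$ sends each ball onto the ball of the same radius around the image of its center. So a Lipschitz function $u$ on $\mathsf X$ and its lift $\bar u=u\circ\pi$ have the same slope at corresponding points. By Rademacher's theorem this slope is $|\nabla\bar u|$ almost everywhere, and invariance gives $Q\nabla\bar u=0$. Thus
$$
\int(\operatorname{lip}u)^2\,d\mathfrak m=\En(\bar u).
$$
The lower semicontinuous envelope of a closable form is its closure. Hence $2\Ch$ is the closure of the restriction of $\En$ to bounded invariant Lipschitz functions. In particular it is quadratic.

Averaging over $K$ is an orthogonal projection in $L^2(\mu)$. It commutes with $e^{tL}$, preserves bounded Lipschitz functions, and does not increase $\En$. It follows that the heat flow of $\Ch$ is the restriction of $e^{tL}$ to invariant functions. Theorem~\ref{thm:rcd} now gives all three conclusions.\qed

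\subsection{Proof of the converse in Theorem~\ref{thm:critical}}

Suppose that~\eqref{eq:contraction} holds, for some $\kappa\in\R$, for all smooth compactly supported invariant densities. Let $u\in C_c^\infty(\R^d_\pr)$ be invariant. For small $s>0$ put
$$
T=\mathrm{id}+s\nabla u,\qquad\psi(y)=\min_x\big\{su(x)+\tfrac12|x-y|^2\big\}.
$$
Then $T$ is an equivariant diffeomorphism, and $\psi\circ T=su+\frac{s^2}2|\nabla u|^2$. So $\psi$ is also smooth, invariant and compactly supported. With $v=\nabla u(x)$ and $D=\nabla^2u(x)$,
\begin{equation}\label{eq:psi}
\nabla\psi(T(x))=sv,\qquad\nabla^2\psi(T(x))=sD(I+sD)^{-1}.
\end{equation}

Let $\rho_0$ be a smooth invariant density compactly supported in $\R^d_\pr$, and let $\rho_0'=T_\#\rho_0$. By the definition of $\psi$ and by~\eqref{eq:contraction},
$$
\int\psi\,d\rho_t'-s\int u\,d\rho_t\leqslant\tfrac12W_2^2(\rho_t,\rho_t')\leqslant e^{-2\kappa t}\,\frac{s^2}2\int|\nabla u|^2\,d\rho_0 ,
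$$
with equality throughout at $t=0$. Differentiate the outer terms at $t=0$, using Proposition~\ref{prop:dynamics}(i), and let $\rho_0$ concentrate on a single orbit. This gives, at every principal $x$,
$$
L\psi(T(x))-sLu(x)\leqslant-\kappa s^2|v|^2 .
$$

Let $\theta(s)=j(s)-f(x+sv)$, with $j$ as in Lemma~\ref{lem:jacobian}. By~\eqref{eq:psi} and the formula for $L$ on invariant functions, the left side equals $s\theta'(s)-s\theta'(0)$. Dividing by $s^2$ and letting $s\to0$, we obtain from~\eqref{eq:jacobian}
\begin{equation}\label{eq:necessary}
|C_0|^2+b|S_{x,v}|^2+(3-b)|N_{x,v}|^2+\nabla^2f(x)[v,v]\geqslant\kappa|v|^2 .
\end{equation}

Now fix any principal $x$ and any normal $v$. A neighborhood of $\Orb_x$ is equivariantly diffeomorphic to the product of $\Orb_x$ and a normal ball. So we can choose $u$ with $u(x+w)=\langle v,w\rangle$ for all small normal $w$. Then $\nabla u(x)=v$ and $C_0=0$, so~\eqref{eq:necessary} holds without its first term.

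Replacing $x$ by $\varepsilon x$ divides $S_{x,v}$ and $N_{x,v}$ by $\varepsilon$. Since $\nabla^2f$ is bounded near the origin, letting $\varepsilon\to0$ yields $b|S_{x,v}|^2+(3-b)|N_{x,v}|^2\geqslant0$. By continuity this extends to all regular $x$. Thus $b\leqslant b_*(G)$.\qed

\subsection{Proof of Corollary~\ref{cor:BM}}

Put $b=p+1\in[0,3]$, so that $d_p=(d-m)+bm$. By~\eqref{eq:jacobian} and the Cauchy--Schwarz inequality,
$$
-j''\geqslant\frac{(\tr C_s)^2}{d-m}+b\,\frac{(\tr S_s)^2}{m}\geqslant\frac{(j')^2}{d_p}.
$$
Hence $e^{j/d_p}$ is concave.

Let $\sigma_i$ be the normalized restriction of $\nu$ to $E_i$, and apply Step 1 above with $K=G$. We have $\frac{d\sigma_s}{d\nu}(x_s)=\sigma_0(x)e^{-j_x(s)}$. The power $-1/d_p$ of this quantity is concave in $s$, with endpoint values $\nu(E_0)^{1/d_p}$ and $\nu(E_1)^{1/d_p}$. Therefore
$$
\frac{d\sigma_s}{d\nu}\leqslant\big((1-s)\nu(E_0)^{1/d_p}+s\,\nu(E_1)^{1/d_p}\big)^{-d_p}.
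$$
Since $\sigma_s$ is a probability measure carried by $(1-s)E_0+sE_1$, the result follows.\qed

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Let $e=1$ if $\mathbb F=\C$, and $e=3$ if $\mathbb F=\HH$. The orbit of a block $z\in\mathbb F^2$ is a round $e$-sphere of radius $|z|$, so $\omega\propto\prod_i|z^i|^e$. Given a locally Lipschitz function $F(z,y)$ on $\mathbb F^2\times\R$ that depends only on $|z_1|$, $|z_2|$ and $y$, define
$$
f_n=\sum_{i=1}^nF\big(z^i,\xi/\sqrt n\big),\qquad
Z(y)=\int_{\mathbb F^2}e^{-F(z,y)}\,|z|^{e(b-1)}\,dz .
$$
The map $(z^1,\dots,z^n,\xi)\mapsto(z^i,\xi/\sqrt n)_{i\leqslant n}$ is a linear isometry onto its image. So bounds $\kappa I\preceq\nabla^2F\preceq\Lambda I$ pass unchanged to $f_n$. The same holds for Hessians taken in the amplitude variables.

Replacing $f_n$ by $f_n(\cdot/\sqrt\kappa)$ normalizes the lower bound to $1$. Since $\omega$ is homogeneous, this only dilates $\mu$ and rescales time by a constant, which is absorbed by decreasing $c$. We may therefore work with any $\kappa>0$ that is independent of $n$.

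\subsection{From a dip to a bottleneck}

\begin{lemma}\label{lem:bottleneck}
Suppose $F\geqslant\frac\kappa2(|z|^2+y^2)$ and $F((z_2,z_1),-y)=F((z_1,z_2),y)$. If $Z(y_*)>Z(0)$ for some $y_*$, then the gap and total variation bounds of Theorem~\ref{thm:slow} hold for $f_n$.
\end{lemma}

\begin{proof}
The function $Z$ is positive, continuous and even, and has Gaussian decay. Under $\mu$, the variable $y=\xi/\sqrt n$ has density proportional to $Z(y)^n$. Choose $\delta,c>0$ such that
$$
\max_{|y|\leqslant\delta}Z(y)\leqslant e^{-c}\min_{|y-y_*|\leqslant\delta}Z(y).
$$
Then $\mu(|y|\leqslant\delta)\leqslant e^{-cn}$.

Let $u=\max(-1,\min(1,y/\delta))$. This function is invariant and has mean zero, and
$$
\Var_\mu(u)\geqslant1-e^{-cn},\qquad\En(u)\leqslant\frac{e^{-cn}}{n\delta^2}.
$$
Thus $\gap\leqslant e^{-cn}$ for large $n$. For $\rho_0=(1+u)\mu$, the spectral theorem gives
$$
2\|\rho_t-\mu\|_{\rm TV}\geqslant\int u\,d\rho_t=\langle u,e^{tL}u\rangle_{L^2(\mu)}\geqslant\Var_\mu(u)-t\,\En(u).
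$$
The right side is at least $1/2$ when $t\leqslant e^{cn}$ and $n$ is large.
\end{proof}

\subsection{Quadratic losses of the amplitudes}

Let $\mathbb F=\C$ and $b>3$. For a large parameter $\lambda$, take
$$
F=\frac\lambda2\Big[(|z_1|-1-y)^2+(|z_2|-1+y)^2\Big]+\frac1{2\lambda}\big(|z|^2+y^2\big).
$$
Its Hessian in $(|z_1|,|z_2|,y)$ lies between $\lambda^{-1}I$ and $(\lambda^{-1}+3\lambda)I$. In polar coordinates,
$$
Z(y)=4\pi^2\int_0^\infty\!\!\int_0^\infty r_1r_2\,(r_1^2+r_2^2)^{(b-1)/2}\,e^{-F}\,dr_1\,dr_2 .
$$
Fix $|y|<1$. As $\lambda\to\infty$, the Gaussian factor concentrates at $(1+y,1-y)$, and $Z(y)/Z(0)$ converges to~\eqref{eq:doublewell}. This limit exceeds $1$ at some small $y_*\neq0$. Fix $\lambda$ so large that $Z(y_*)>Z(0)$. Lemma~\ref{lem:bottleneck} now proves part (i).

\subsection{Smooth strongly convex losses}

A convex invariant function cannot hold an amplitude away from zero. We therefore impose only upper bounds, and rely on the larger quaternionic weight to push the amplitudes towards them. Second-variation counterexamples for the weight $|x|^p$ on symmetric convex bodies appear in~\cite{LWZ}.

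Let $\mathbb F=\HH$ and $q=\frac32(b-1)$, so that $b\geqslant29/9$ means $q\geqslant10/3$. Consider the convex body
$$
\mathcal C=\{(z,y):|z_1|\leqslant1+y,\ |z_2|\leqslant1-y\}.
$$
For $|y|<1$, the integral of $|z|^{2q}$ over its section at height $y$ is a constant multiple of $\Phi(1+y,1-y)$, where
$$
\Phi(a_1,a_2)=\int_0^{a_1}\!\!\int_0^{a_2}r_1^3r_2^3\,(r_1^2+r_2^2)^q\,dr_2\,dr_1 .
$$
At the point $(1,1)$,
$$
\partial_{12}\Phi=2^q,\qquad
\partial_1\Phi=\frac12\int_0^1\tau(1+\tau)^q\,d\tau=\frac{q\,2^{q+1}+1}{2(q+1)(q+2)} .
$$
Since $\partial_1\Phi$ is homogeneous of degree $2q+7$, Euler's identity gives $\partial_{11}\Phi+\partial_{12}\Phi=(2q+7)\partial_1\Phi$ at that point. Using the symmetry of $\Phi$,
$$
\frac{d^2}{dy^2}\Big|_{y=0}\Phi(1+y,1-y)=2\partial_{11}\Phi-2\partial_{12}\Phi
=\frac{2^{q+1}(q-4)+2q+7}{(q+1)(q+2)} .
$$

The numerator has derivative $2^{q+1}(1+(q-4)\log2)+2$, which is positive for $q\geqslant3$. At $q=10/3$ the numerator equals $(41-32\cdot2^{1/3})/3$. This is positive, because $41^3=68921>65536=2\cdot32^3$. Since $\Phi(1+y,1-y)$ is even in $y$, for each $q\geqslant10/3$ there is $y_*\in(0,1)$ with $\Phi(1+y_*,1-y_*)>\Phi(1,1)$.

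Now take
$$
F=\frac\lambda2\operatorname{dist}\big((z,y),\mathcal C\big)^2+\frac1{2\lambda}\big(|z|^2+y^2\big).
$$
This function is $C^{1,1}$, with Hessian between $\lambda^{-1}I$ and $(\lambda^{-1}+\lambda)I$. By dominated convergence, $Z(y_*)>Z(0)$ for some large $\lambda$, which we fix.

Finally, convolve $F$ with a centered isotropic Gaussian of small variance $\varepsilon^2$. This makes it smooth, and preserves its symmetries, its Hessian bounds and its quadratic lower bound. It changes $F$ by $O(\varepsilon^2)$ uniformly, so $Z(y_*)>Z(0)$ persists. Lemma~\ref{lem:bottleneck} proves part (ii).\qed

\section{Proofs for examples}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:criteria}}

For a polar action, the normal space at a regular point is itself a subspace meeting all orbits orthogonally~\cite{BCO}. If $v$ lies in this subspace, then $\g v$ is orthogonal to it. So $N_{x,v}=0$, and $b_*=\infty$.

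To show that $b_*=3$, it suffices to find a regular $x$ and a normal $v$ with $S_{x,v}=0$ and $\g v\neq0$, since then $N_{x,v}\neq0$.

In case (i), take a regular $x\in V_1$ and any $v\in V_2$ with $\g v\neq0$. Both $v$ and $\g v$ are orthogonal to $\g x\subset V_1$, as required.

In case (ii), fix any regular $x$. The normal vectors orthogonal to the subspace annihilated by $\g$ form a space of dimension greater than $m(m+1)/2$. The linear map $v\mapsto S_{x,v}$ takes values in the symmetric $m\times m$ matrices, so it has a non-zero kernel on this space.\qed

\subsection{Bures--Wasserstein}

Suppose first that $n\leqslant r$. Among the matrices with last row zero there is one of rank at least $n-1$. Its stabilizer is finite, so it is regular, and Proposition~\ref{prop:criteria}(i) applies.

Now let $n\geqslant r$. By continuity, it is enough to test~\eqref{eq:bstar} at matrices of rank $r$. Using left and right rotations, we may take $X=(\Sigma\ \ 0)$ with $\Sigma=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_r})$. The normal vectors are $v=WX$, with $W$ symmetric of size $r$. The map in~\eqref{eq:SN} sends $XA$ to $WXA$, so it is left multiplication by $W$.

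The matrices supported on the last $n-r$ columns are tangent to the orbit, and this subspace is preserved by $W$. It contributes $(n-r)|W|^2$ to $|S|^2$ and nothing to $|N|^2$.

For the first $r$ columns, put $c_{ij}=\lambda_i/(\lambda_i+\lambda_j)$, so that $c_{ij}+c_{ji}=1$. In terms of the matrix units $E_{ij}$, the tangent space has the orthonormal basis
$$
e_{ij}=\sqrt{c_{ij}}\,E_{ij}-\sqrt{c_{ji}}\,E_{ji},\qquad i<j .
$$
Each $E_{ii}$ is normal. For $l\neq j$, the tangent and normal parts of $E_{lj}$ lie in the span of $E_{lj}$ and $E_{jl}$, and have squared norms $c_{lj}$ and $c_{jl}$. We expand
\begin{align*}
We_{ij}={}&\big(\sqrt{c_{ij}}\,W_{ii}E_{ij}-\sqrt{c_{ji}}\,W_{jj}E_{ji}\big)
+W_{ij}\big(\sqrt{c_{ij}}\,E_{jj}-\sqrt{c_{ji}}\,E_{ii}\big)\\
&+\sum_{l\neq i,j}\big(\sqrt{c_{ij}}\,W_{li}E_{lj}-\sqrt{c_{ji}}\,W_{lj}E_{li}\big).
\end{align*}
Projecting each term and summing over $i<j$ gives
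\begin{align*}
|N|^2&=\sum_{i<j}c_{ij}c_{ji}(W_{ii}-W_{jj})^2
+\sum_{i<l}W_{il}^2\Big(1+\sum_{j\neq i,l}(c_{ij}c_{jl}+c_{lj}c_{ji})\Big),\\
|S|^2&=(n-r)|W|^2+\sum_{i<j}(c_{ij}W_{ii}+c_{ji}W_{jj})^2
+2\sum_{i<l}W_{il}^2\sum_{j\neq i,l}c_{ij}c_{lj}.
\end{align*}

We have $c_{ij}c_{ji}(W_{ii}-W_{jj})^2\leqslant\frac12(W_{ii}^2+W_{jj}^2)$, and $c_{ij}c_{jl}+c_{lj}c_{ji}\leqslant c_{ij}+c_{ji}=1$. Therefore
$$
|N|^2\leqslant\frac{r-1}2\,|W|^2,\qquad|S|^2\geqslant(n-r)|W|^2 .
$$
Both bounds are attained simultaneously in the limit $\varepsilon\to0$, with $W=E_{1r}+E_{r1}$ and $\lambda_i=\varepsilon^i$. Hence a value $b\geqslant3$ is admissible in~\eqref{eq:bstar} exactly when
$$
b(n-r)\geqslant(b-3)\frac{r-1}2,\qquad\text{that is,}\qquad b\,(3r-1-2n)\leqslant3(r-1).
$$
This proves~\eqref{eq:BW}.

\subsection{Deep linear networks}

Let $V_1=\{X_\ell=0\}$, and let $V_2$ be its orthogonal complement. The point with $X_\ell=0$ and $X_1=\dots=X_{\ell-1}=I$ has trivial stabilizer, so it is regular. Since $r\geqslant2$, the Lie algebra acts non-trivially on $V_2$. Proposition~\ref{prop:criteria}(i) gives $b_*=3$.

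\end{document}
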